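# When Is the Cox Model Temporally Consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete-time Cox model, $\operatorname{logit} h(k|x)=\eta(x)+\alpha_k$, as a model of the time a Markov chain takes to reach a terminal state. Temporal-difference methods fit this model by pushing it towards a recursion that every true survival distribution satisfies. We ask when the model can satisfy the recursion exactly, and give a complete answer when the event is certain to occur. Some chain follows the model from every state and at every horizon if and only if $(e^{\alpha_1-\alpha_{k+1}})_{k\ge0}$ is the moment sequence of a random variable in $(0,1]$. The risk score $\eta$ is then itself a Markov chain, it never decreases, and the baseline $\alpha$ determines its transition law. The existence proof rests on an $n$-variable extension of Schur's inequality. With bounded scores, and hence on finite state spaces, the model is correct at the first three horizons only if the score never changes.

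## 1 Introduction

Dynamic survival analysis predicts the time to an event from a state that evolves, such as the health of a patient or the activity of a subscriber. When the state is Markov, predictions made at successive steps are linked: today's survival curve is an average of tomorrow's curves, shifted by one step. Maystre and Russo [12] call this property *temporal consistency*. They use it to design temporally-consistent survival regression (TCSR), an algorithm that repeatedly projects the averaged curves onto a parametric family.

The family used in their experiments is the discrete-time Cox model [2], in which the hazard log-odds are the sum of a *score* $\eta(x)$ and a *baseline* $\alpha_k$. With static data, any score can be paired with any baseline. With dynamic data, the same pair has to describe the current state and all of its successors. This raises a question that precedes estimation: Which Cox models are temporally consistent for some Markov chain, and what do those chains look like?

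We find that bounded scores allow only degenerate solutions. Unbounded scores allow an infinite-dimensional family, which has a short description. Provided that the event eventually occurs, a baseline is possible exactly when

$$\alpha_k=\alpha_1-\log \mathbf{E}[U^{k-1}]$$

for a random variable $U\in(0,1]$. Each such baseline is compatible with exactly one transition law for the score, and under that law the risk never improves. Thus a correctly specified Cox model is already a joint model for the score and the event. Its baseline, which can be identified without observing any intermediate state, determines how the score moves.

The hard direction is existence. For each value of the score, we need a probability distribution that satisfies infinitely many equations, all nonlinear in the baseline. We reduce this problem to the sign of a sequence of symmetric polynomials, and we determine the sign by induction.

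**Organization of the paper.** After reviewing related work, we turn the question into a moment problem in Section 2 and solve it in Section 3. Section 4 contains examples, and Section 5 lists what remains open. Complete proofs are in the supplementary material.

### 1.1 Related work

Jewell and Nielsen [9] formulated the consistency condition that links marker-based predictions made at different times. Landmarking [15] fits a regression at each prediction time without enforcing this condition. Suresh et al. [14] showed that the usual landmark Cox specification does not match the predictions of an illness-death model. On the positive side, Zhu et al. [18] and Li et al. [11] construct joint distributions under which landmark models hold at all prediction times. These constructions are not required to be time-homogeneous Markov chains. We work in the homogeneous setting of [12] and determine all the solutions. Later work in that setting develops deep [16] and nonparametric [3] estimators, and does not address whether a parametric family can be correct.

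The closest mathematical precedent comes from finance. Filipović [5] shows that the nonnegative Markov short rates with exponential-affine bond prices are branching processes with immigration. If a bond price is read as a survival probability, this covers continuous-time proportional hazards. His analysis depends on the survival function being exponential in the relative risk. The logistic model lacks that structure, and to our knowledge no characterization was known for it.

We borrow two tools. The first is a de Finetti theorem for trials with proportional odds, which goes back to Pitman [13] and Lauritzen [10]; see Barber et al. [1]. We use it in the same way that the classical de Finetti theorem is linked to Hausdorff's moment problem [4, Ch. VII]. The second is the pairing of the two largest variables in the usual proof of Schur's inequality [8]. Other extensions of that inequality are given by Wu [17], but we have not found ours in the literature.

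## 2 Preliminaries

We consider a time-homogeneous Markov chain with transition kernel $p$ on an arbitrary measurable space, and let $T$ be the time at which it first reaches a terminal state $\varnothing$. Throughout, $x$ is a non-terminal state and $x'$ is its successor. As in [12], we write

$$S(k|x)=\mathbf{P}[T>k\mid x_0=x],\qquad h(k|x)=\mathbf{P}[T=k\mid T\ge k,\ x_0=x].$$

We denote by $\mathbf{E}_x$ the expectation over $x'\sim p(\cdot|x)$ *conditional on* $x'\ne\varnothing$. All statements about $x'$ refer to this conditional law. Temporal consistency reads

$$S(k+1|x)=S(1|x)\,\mathbf{E}_x[S(k|x')],\qquad k\ge0. \tag{1}$$

Let $\eta$ be a real-valued measurable score and $\alpha=(\alpha_k)$ a real sequence. We say that the chain *realizes* $(\alpha,\eta)$ *up to horizon* $K$ if its true hazards satisfy

$$\operatorname{logit} h(k|x)=\eta(x)+\alpha_k\qquad\text{for all }x\text{ and all }1\le k\le K. \tag{2}$$

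When no horizon is mentioned, $K=\infty$. A baseline is *realizable* if (2) holds for some chain and some score. The score may be linear in features, as in [12], or the output of a neural network.

### 2.1 Temporal consistency as a moment problem

It is convenient to work with

$$r=e^{\eta(x)},\qquad r'=e^{\eta(x')},\qquad b_k=e^{-\alpha_k},$$

so that (2) becomes $S(k|x)=\prod_{j\le k}b_j/(b_j+r)$. The recursion (1) determines all survival probabilities from the first one. Substituting the model into it, we see that a chain realizes $(\alpha,\eta)$ up to horizon $K$ if and only if, at every $x$, we have $p(\varnothing|x)=r/(b_1+r)$ and

$$\mathbf{E}_x\Bigg[\prod_{j=1}^k\frac{b_j+r}{b_j+r'}\Bigg]=g_k(r):=\frac{b_{k+1}(b_1+r)}{b_1(b_{k+1}+r)},\qquad 0\le k<K. \tag{3}$$

For each $r$, this is a moment problem for the law of $r'$.

## 3 Methodology

We first treat bounded scores (Section 3.1). We then derive necessary conditions for general scores (Section 3.2) and construct the chains that meet them (Section 3.3). Section 3.4 returns to TCSR and to finite horizons.

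### 3.1 Bounded scores

Our first result shows that a bounded Cox model can be uniformly accurate only if the risk changes slowly.

**Proposition 1.** *Suppose that $\eta$ is bounded and that $|\operatorname{logit}h(k|x)-\eta(x)-\alpha_k|\le\varepsilon$ for all $x$ and $k=1,2,3$. Then, for every $x$,*

$$\mathbf{E}_x\big[(h(1|x')-h(1|x))^2\big]\le3\varepsilon.$$

*In particular, if a chain realizes $(\alpha,\eta)$ up to a horizon $K\ge3$ and $\eta$ is bounded, then $\eta(x')=\eta(x)$ almost surely and $\alpha_k=\alpha_1$ for all $k\le K$.*

*Sketch of proof.* Hazards at horizon $k+1$ are averages of hazards at horizon $k$, so their range cannot expand at either end. The Cox model translates that range, so the baseline must be nearly flat. A nearly flat hazard leaves little room for variation among successors. $\square$

Both the three horizons and the linear dependence on $\varepsilon$ are needed. Consider a state with one-step hazard $1/2$ whose survivors move, with equal probability, to one of two states with constant hazards $1/2\pm d$. Its first three hazards are $1/2$, $1/2$ and $1/2-2d^2$. The Cox model is exact up to horizon 2 and has error $O(d^2)$ at horizon 3, while the mean squared change in risk is $d^2$.

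### 3.2 Necessary conditions for general scores

We now drop the boundedness condition and make a single assumption.

**Assumption A1** (No cure). *The baseline satisfies $\sum_k e^{\alpha_k}=\infty$.*

Under (2), this is equivalent to $T<\infty$ almost surely.

**Proposition 2.** *If a chain realizes $(\alpha,\eta)$ up to horizon $K$, then $(\alpha_k)_{k\le K}$ is concave. If $K=\infty$ and A1 holds, then $\eta(x')\ge\eta(x)$ almost surely from every $x$, and there is a random variable $U\in[0,1]$ such that*

$$b_{k+1}=b_1\,\mathbf{E}[U^k],\qquad k\ge0. \tag{4}$$

*Sketch of proof.* Concavity follows from the Cauchy–Schwarz inequality. Together with A1, it makes $\alpha$ nondecreasing, so the right side of (3) is at most one. The left side would diverge if $r'<r$ had positive probability. Finally, (3) turns into (4) as $r\to\infty$, with $U$ the limit in law of $r/r'$. $\square$

### 3.3 Constructing a consistent chain

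Condition (4) reflects only what happens at very large scores. Nevertheless, it turns out to be sufficient at all scores, once an atom of $U$ at zero is excluded. The reason is the following inequality.

**Proposition 3.** *For all $n\ge1$ and all $\rho_1,\dots,\rho_n\ge1$,*

$$\Phi_n(\rho):=\sum_{\sigma}(\rho_{\sigma(1)}-1)\prod_{j=2}^n\big(\rho_{\sigma(1)}\cdots\rho_{\sigma(j-1)}-\rho_{\sigma(j)}\big)\ \ge\ 0,$$

*where the sum is over all permutations of $\{1,\dots,n\}$.*

*Sketch of proof.* We prove by induction that $\Phi_n$ is both nonnegative and nondecreasing in its largest argument. Grouping permutations by their last element leaves at most one negative group. The monotonicity of $\Phi_{n-1}$ shows that another group outweighs it. $\square$

We have $\Phi_2=(\rho_1-\rho_2)^2$. For $n=3$, setting $\rho_i=e^{\delta\lambda_i}$ and letting $\delta\to0$ recovers Schur's inequality, $\sum_i\lambda_i\prod_{j\ne i}(\lambda_i-\lambda_j)\ge0$.

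In the next result we temporarily allow $r'=\infty$, in which case each factor in (3) is zero.

**Proposition 4.** *Suppose that a positive sequence $(b_k)$ satisfies (4) with $U\in[0,1]$. For every $r>0$, there is a unique probability measure $\nu_r$ on $[r,\infty]$ such that $r'\sim\nu_r$ satisfies (3) for all $k$. The map $r\mapsto\nu_r$ is weakly continuous, and*

$$\nu_r(\{\infty\})=\frac{r}{b_2+r}\,\mathbf{P}[U=0].$$

*Sketch of proof.* The product in (3) is the probability of $k$ failures in independent trials with success odds $(r'-r)/(b_j+r)$. The numbers $g_k(r)$ therefore prescribe a candidate probability for every finite binary string. Each candidate is a positive multiple of an integral involving some $\Phi_n$, so it is nonnegative. A weighted de Finetti theorem then supplies the law of $r'$. $\square$

Our main result follows.

**Theorem 5.** *A baseline satisfying A1 is realizable if and only if*

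$$e^{\alpha_1-\alpha_{k+1}}=\mathbf{E}[U^k],\qquad k\ge0,$$

*for some random variable $U\in(0,1]$. In that case, a chain realizes $(\alpha,\eta)$ if and only if, at every state $x$,*

$$p(\varnothing|x)=\frac{r}{b_1+r}\qquad\text{and}\qquad r'\sim\nu_r.$$

*In particular, there is a realization on $\mathbf{R}\cup\{\varnothing\}$ with $\eta(x)=x$. In every realization, the score is a nondecreasing Markov chain, up to time $T$, whose transition law depends only on $\alpha$.*

The theorem places no constraint on the parts of the state that do not affect the score. Two features of the score dynamics can be read off (3). Letting $k\to\infty$ shows that a survivor's score stays unchanged with probability

$$\nu_r(\{r\})=\lim_{k\to\infty}\frac{1-h(k|x)}{1-h(1|x)}.$$

Letting $r\to\infty$, as in the proof of Proposition 2, shows that the increment $\eta(x')-\eta(x)$ converges in law to $-\log U$.

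### 3.4 Connections to TCSR & extensions

On a finite state space, the iteration behind TCSR [12, Eq. (5)] minimizes a cross-entropy weighted by a distribution $\pi$ over states. A Cox model is a fixed point for every $\pi$ if and only if the chain realizes it up to the horizon of the fit. Indeed, a realized model equals its own regression target. Conversely, when $\pi$ is a point mass, the free baseline can approximate any target at that state, so a fixed point must equal its target there. By Proposition 1, if $K\ge3$ and the one-step risk ever changes along a transition, no Cox model is a fixed point for all $\pi$.

Our characterization also has a finite-horizon version for progressive processes, such as wear or irreversible disease.

**Corollary 6.** *Let $K<\infty$. If a chain with nondecreasing score realizes $(\alpha,\eta)$ up to horizon $K$, then (4) holds for $k<K$ with some $U\in[0,1]$. Conversely, such a chain exists whenever (4) holds for $k<K$ with some $U\in(0,1]$.*

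## 4 Examples

### 4.1 Common baselines

**Linear and logarithmic time.** The baseline $\alpha_k=\gamma k$ with $\gamma\ge0$ corresponds to $U=e^{-\gamma}$. The score must increase by exactly $\gamma$ at each step. The baseline $\alpha_k=\gamma\log k$ with $\gamma>0$ is also realizable: take $-\log U$ to be gamma-distributed with shape $\gamma$ and unit rate. For $\gamma<0$ this baseline is strictly convex, so no chain realizes it even up to horizon 3.

**A plateau.** The baseline $\alpha_k=\min\{k,3\}$ is nondecreasing and concave, but it is not realizable. Its first three values force $U=e^{-1}$, which contradicts the fourth.

**Logistic growth.** Let $b_k=1+wq^{k-1}$ with $w>0$ and $0<q<1$, so that $U$ takes the values $1$ and $q$. The unique consistent dynamics are

$$r'=\begin{cases}(1+r)/q-1&\text{with probability }\dfrac{wr}{(1+w)(1+r)},\\[2mm] r&\text{otherwise.}\end{cases}$$

To check this, note that $b_j+r'=(b_{j+1}+r)/q$ after a jump, so the product in (3) telescopes to $q^k(b_1+r)/(b_{k+1}+r)$. Both sides of (3) then equal

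$$1-\frac{wr(1-q^k)}{(1+w)(b_{k+1}+r)}.$$

This chain is easy to simulate. It provides a benchmark with random dynamics on which the Cox model is exactly correct and its parameters are known.

### 4.2 The role of the no-cure assumption

Without A1, the score can decrease. The simplest example is $\alpha_k=-\gamma k$ with $\gamma>0$ and $\eta(x')=\eta(x)-\gamma$. One might guess that this is the only exception, but the score can also fluctuate.

**Proposition 7.** *For $0<q<1$, the baseline $e^{\alpha_k}=q^k(1-q^k)$ is realized by a chain whose scores cover $\mathbf{R}$. From every state, the score increases with positive probability and decreases with positive probability.*

*Sketch of proof.* We extend the survival function analytically in $q^k$ and find the transition probabilities by interpolation. The $q$-Chu–Vandermonde identity shows that they are positive. $\square$

## 5 Conclusion & future work

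We have determined every Markov chain for which the discrete-time Cox model holds at all horizons and the event is certain to occur. The baseline is subject to a moment constraint, and it dictates the dynamics of the score. For a process in which risk can improve, the model can hold at every horizon only if some sequences never terminate.

Two cases remain unclassified. The first is that of baselines with a cure fraction, where Proposition 7 shows that new dynamics appear. The second is a finite horizon with an unbounded score that may decrease. On the practical side, it would be interesting to test whether constraining the baseline to the form (4) is a useful regularizer for progressive processes.

## References

[1] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. De Finetti's theorem and related results for infinite weighted exchangeable sequences. *Bernoulli*, 2024. arXiv:2304.03927.

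[2] D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 34, 1972.

[3] M. Escobar-Bach, A. Popier, and M. Sahin. Multi-state model with temporal-consistent survival analysis for homogeneous Markov chains. arXiv:2605.18358, 2026.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 2nd edition, 1971.

[5] D. Filipović. A general characterization of one factor affine term structure models. *Finance and Stochastics*, 5, 2001.

[6] G. Gasper and M. Rahman. *Basic Hypergeometric Series*. Cambridge University Press, 2nd edition, 2004.

[7] H. W. Gould and L. C. Hsu. Some new inverse series relations. *Duke Mathematical Journal*, 40, 1973.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[9] N. P. Jewell and J. P. Nielsen. A framework for consistent prediction rules based on markers. *Biometrika*, 80, 1993.

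[10] S. L. Lauritzen. *Extremal Families and Systems of Sufficient Statistics*. Springer, 1988.

[11] W. Li, L. Li, and B. C. Astor. A comparison of two approaches to dynamic prediction: Joint modeling and landmark modeling. *Statistics in Medicine*, 42, 2023.

[12] L. Maystre and D. Russo. Temporally-consistent survival analysis. In *NeurIPS*, 2022.

[13] J. Pitman. An extension of de Finetti's theorem. *Advances in Applied Probability*, 10, 1978.

[14] K. Suresh, J. M. G. Taylor, D. E. Spratt, S. Daignault, and A. Tsodikov. Comparison of joint modeling and landmarking for dynamic prediction under an illness-death model. *Biometrical Journal*, 59, 2017.

[15] H. C. van Houwelingen. Dynamic prediction by landmarking in event history analysis. *Scandinavian Journal of Statistics*, 34, 2007.

[16] M. Vargas Vieyra and P. Frossard. Deep end-to-end survival analysis with temporal consistency. arXiv:2410.06786, 2024.

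[17] C. W. Wu. On generalizations of Schur's inequality. arXiv:2009.00179, 2020.

[18] Y. Zhu, L. Li, and X. Huang. Landmark linear transformation model for dynamic prediction with application to a longitudinal cohort study of chronic disease. *Journal of the Royal Statistical Society C*, 68, 2019.

# Supplementary Material

## A Methodology

This appendix proves the results of Section 3. Section A.1 covers the necessary conditions and Section A.2 the construction.

### A.1 Proofs of the necessary conditions

Fix $k\ge1$, and let $\tilde{\mathbf{E}}$ be the expectation obtained by reweighting $\mathbf{E}_x$ in proportion to $S(k-1|x')$. Taking ratios in (1) gives

$$\begin{aligned}
\tilde{\mathbf{E}}[1-h(k|x')]&=1-h(k+1|x),\\
\tilde{\mathbf{E}}\big[(1-h(k|x'))(1-h(k+1|x'))\big]&=(1-h(k+1|x))(1-h(k+2|x)).
\end{aligned}\tag{5}$$

**Proof of Proposition 1.** By the first identity in (5), $\sup_x h(k|x)$ is nonincreasing in $k$ and $\inf_x h(k|x)$ is nondecreasing. For $j<k\le3$, it follows that

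$$\sup\eta+\alpha_k-\varepsilon\le\sup\eta+\alpha_j+\varepsilon,\qquad \inf\eta+\alpha_k+\varepsilon\ge\inf\eta+\alpha_j-\varepsilon.$$

Hence $|\alpha_j-\alpha_k|\le2\varepsilon$, and the log-odds of $h(j|x)$ and $h(k|x)$ differ by at most $4\varepsilon$. The logistic function is $\frac14$-Lipschitz, so $|h(j|x)-h(k|x)|\le\varepsilon$ at every state.

Write $s_k=1-h(k|x)$ and $s_k'=1-h(k|x')$. With $k=1$, (5) says that $\mathbf{E}_x[s_1']=s_2$ and $\mathbf{E}_x[s_1's_2']=s_2s_3$. Therefore

$$\mathbf{E}_x[(s_1'-s_1)^2]=\mathbf{E}_x[s_1'(s_1'-s_2')]+s_2(s_3-s_2)+(s_2-s_1)^2.$$

All the $s_k$ and $s_k'$ lie in $[0,1]$, so each of the three terms is at most $\varepsilon$.

If $\varepsilon=0$, the one-step hazard is almost surely constant along trajectories, and so is the score. Then $T$ is geometric from every state, and the baseline is constant. $\square$

**Proof of Proposition 2.** *Step 1: Concavity.* Let $k+2\le K$, write $(A,B,C)=(b_k,b_{k+1},b_{k+2})$, and define

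$$m_i=\tilde{\mathbf{E}}\bigg[\frac{(r')^i}{(A+r')(B+r')}\bigg],\qquad i=0,1,2.$$

The second identity in (5), the first identity, and its complement give

$$ABm_0=\frac{BC}{(B+r)(C+r)},\qquad A(Bm_0+m_1)=\frac{B}{B+r},\qquad Bm_1+m_2=\frac{r}{B+r}.$$

With $D=A(B+r)(C+r)$, the solution is $Dm_0=C$, $Dm_1=Br$ and $Dm_2=r(AC+Ar-B^2)$. By Cauchy–Schwarz,

$$0\le D^2(m_0m_2-m_1^2)=r(C+r)(AC-B^2).$$

Thus $\alpha_k+\alpha_{k+2}\le2\alpha_{k+1}$.

*Step 2: The score does not decrease.* Let $K=\infty$. A concave sequence that decreases once tends to $-\infty$ at least linearly, which A1 excludes. So $b_k\le b_1$ and $g_k(r)\le1$ for all $k$. On the event $\{r'<r\}$, every factor in (3) is at least $(b_1+r)/(b_1+r')>1$, and the product diverges. By Fatou's lemma, this event has probability zero.

*Step 3: The moment condition.* This step uses only (3) and $r'\ge r$, so it applies to any $K\le\infty$. Choose a sequence of states along which $r\to\bar r:=\sup_x e^{\eta(x)}$.

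If $\bar r<\infty$, then $r\le r'\le\bar r$, and the left side of (3) tends to one. Hence $g_k(\bar r)=1$, which means that $b_{k+1}=b_1$. We take $U=1$.

If $\bar r=\infty$, then $g_k(r)\to b_{k+1}/b_1$. Moreover, the factors in (3) lie in $[0,1]$ and satisfy

$$0\le\frac{b_j+r}{b_j+r'}-\frac r{r'}\le\frac{b_j}{r}.$$

It follows that $\mathbf{E}_x[(r/r')^k]\to b_{k+1}/b_1$ for each $k<K$. We take $U$ to be a subsequential limit in law of $r/r'\in[0,1]$. $\square$

### A.2 Proofs for the construction

**Proof of Proposition 3.** We show by induction on $n$ that, on $[1,\infty)^n$,

- (a) $\Phi_n\ge0$, and
- (b) $\partial\Phi_n/\partial\rho_i\ge0$ whenever $\rho_i=\max_j\rho_j$.

Both claims hold for $\Phi_1=\rho_1-1$. Let $n\ge2$. Since $\Phi_n$ is symmetric, we may assume that $\rho_1\ge\rho_2\ge\dots\ge\rho_n\ge1$. Let $\Phi^{(i)}$ be $\Phi_{n-1}$ evaluated at all the variables except $\rho_i$, and let $R_i=\prod_{j\ne i}\rho_j$. Grouping permutations by $\sigma(n)$ gives

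$$\Phi_n=\sum_{i=1}^n\Phi^{(i)}(R_i-\rho_i).$$

By the induction hypothesis (a), each $\Phi^{(i)}$ is nonnegative. By (b), raising the largest argument of $\Phi_{n-1}(\rho_2,\rho_3,\dots,\rho_n)$ from $\rho_2$ to $\rho_1$ cannot decrease its value, so $\Phi^{(2)}\ge\Phi^{(1)}$. We also have $R_1\ge\rho_2$, and $R_i\ge\rho_1\ge\rho_i$ for $i\ge2$. Dropping the terms with $i\ge3$, we obtain

$$\Phi_n\ge\Phi^{(1)}(R_1-\rho_1+R_2-\rho_2)\ge0,$$

which is (a). Next,

$$\frac{\partial\Phi_n}{\partial\rho_1}=-\Phi^{(1)}+\sum_{i=2}^n\bigg[\frac{\partial\Phi^{(i)}}{\partial\rho_1}(R_i-\rho_i)+\Phi^{(i)}\frac{R_i}{\rho_1}\bigg].$$

Every term in the brackets is nonnegative, because $\rho_1$ is a largest argument of $\Phi^{(i)}$ for $i\ge2$. Since $R_2\ge\rho_1$, the right side is at least $\Phi^{(2)}-\Phi^{(1)}\ge0$. This is (b). $\square$

The next proof uses the following published result.

**Weighted de Finetti theorem** ([10]; [1, Theorem 7]). *Let $\lambda_j>0$ satisfy $\sum_j\min\{\lambda_j,1/\lambda_j\}=\infty$. Let $M$ be a law on $\{0,1\}^{\mathbf N}$ such that, for every $k$, the ratio $M(\xi_1,\dots,\xi_k)/\prod_{j\le k}\lambda_j^{\xi_j}$ is symmetric in $\xi_1,\dots,\xi_k$. Then $M$ is a mixture, over $t\in[0,\infty]$, of the laws of independent trials with success odds $\lambda_jt$.*

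**Proof of Proposition 4.** Fix $r>0$. Set $c_k=b_k+r$ and $\mu=b_1\operatorname{Law}(U)+r\delta_1$. With the convention $0^0=1$, we have

$$c_k=\int u^{k-1}\mu(du),\qquad c_k\downarrow c_\infty\ge r.$$

In terms of $t=r'-r\in[0,\infty]$, we must solve

$$\mathbf{E}\prod_{j=1}^k\frac{c_j}{c_j+t}=g_k(r)=\frac{c_1}{b_1}\Big(1-\frac r{c_{k+1}}\Big),\qquad k\ge0. \tag{6}$$

*Step 1: An array of differences.* Define $g_{0,k}=g_k(r)>0$ for $k\ge0$, and

$$g_{n+1,k}=c_k\,(g_{n,k-1}-g_{n,k}),\qquad k\ge n+1. \tag{7}$$

Write $P_j=u_1\cdots u_j$ and

$$W_n(u)=(1-u_1)\prod_{j=2}^nu_j^{\,j-1}(u_j-P_{j-1}).$$

We claim that, for $k\ge n\ge1$,

$$g_{n,k}=\frac{rc_1}{b_1}\cdot\frac{H_{n,k}}{c_{k+1}},\qquad\text{where}\quad H_{n,k}=\int P_n^{\,k-n}\,W_n\,d\mu^{\otimes n}. \tag{8}$$

For $n=1$, this follows from (6), (7) and $H_{1,k}=c_k-c_{k+1}$. For the induction step, (7) requires that $H_{n+1,k}=c_{k+1}H_{n,k-1}-c_kH_{n,k}$. The right side is the integral against $\mu^{\otimes(n+1)}$ of

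$$W_n\big(u_{n+1}^kP_n^{\,k-n-1}-u_{n+1}^{k-1}P_n^{\,k-n}\big)=P_{n+1}^{\,k-n-1}\,W_n\,u_{n+1}^n(u_{n+1}-P_n)=P_{n+1}^{\,k-n-1}\,W_{n+1}.$$

This proves (8).

*Step 2: The array is nonnegative.* For $u\in(0,1]^n$, let $\rho_i=1/u_i$. Then $\rho_1-1=(1-u_1)/P_1$ and $\rho_1\cdots\rho_{j-1}-\rho_j=(u_j-P_{j-1})/P_j$. Since $P_n^n/(P_1\cdots P_n)=\prod_ju_j^{\,j-1}$, we get

$$\sum_\sigma W_n(u_{\sigma(1)},\dots,u_{\sigma(n)})=P_n^n\,\Phi_n(\rho)\ge0$$

by Proposition 3. The left side is a polynomial, so it is nonnegative on all of $[0,1]^n$. The measure $P_n^{\,k-n}\mu^{\otimes n}$ is symmetric. Hence $H_{n,k}\ge0$, and $g_{n,k}\ge0$ for all $k\ge n\ge0$.

*Step 3: Existence.* For a binary string of length $k$ with $n$ ones, define

$$M(\xi_1,\dots,\xi_k)=g_{n,k}\prod_{j=1}^kc_j^{-\xi_j}. \tag{9}$$

These numbers are nonnegative and $g_{0,0}=1$. Equation (7), written as $g_{n,k-1}=g_{n,k}+g_{n+1,k}/c_k$, says that they are consistent under marginalizing the last coordinate. They therefore define a law on $\{0,1\}^{\mathbf N}$. The weights $\lambda_j=1/c_j$ are bounded away from zero and infinity, so the weighted de Finetti theorem applies. We obtain a random $t\in[0,\infty]$ given which the $\xi_j$ are independent, with $\mathbf{P}[\xi_j=0\mid t]=c_j/(c_j+t)$. Evaluating $M$ on strings of zeros gives (6).

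*Step 4: Uniqueness and continuity.* Take any law of $t$ that solves (6), and form the corresponding mixture of independent trials. It has the form (9) for some array. The row $n=0$ of that array is fixed by (6), and marginal consistency forces (7). So the mixture equals $M$. By the strong law of large numbers, the limiting frequency of ones is $t/(c_\infty+t)$. Hence $M$ determines the law of $t$.

The integrand in (6) is jointly continuous in $(r,t)\in(0,\infty)\times[0,\infty]$. If $r_i\to r$, every subsequential weak limit of the corresponding laws therefore solves (6) at $r$. Compactness of $[0,\infty]$ and uniqueness give weak continuity.

*Step 5: The mass at infinity.* For finite $t$, the probability of $n$ initial ones tends to zero. So $\nu_r(\{\infty\})=\lim_n g_{n,n}/(c_1\cdots c_n)$. Let $V_1,V_2,\dots$ be independent, with $V_j$ distributed as $u^{j-1}\mu(du)/c_j$. By (8),

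$$\frac{g_{n,n}}{c_1\cdots c_n}=\frac{rc_1}{b_1c_{n+1}}\,\mathbf{E}[Y_n],\qquad Y_n=(1-V_1)\prod_{j=2}^n(V_j-V_1\cdots V_{j-1}),$$

and $|Y_n|\le1$.

For $j\ge2$, we have $V_j>0$ almost surely and $\mathbf{E}[1/V_j]\le c_{j-1}/c_j$. By monotone convergence, $\mathbf{E}\prod_{j\ge2}V_j^{-1}\le c_1/r$. Thus $V_*=\prod_{j\ge2}V_j$ is almost surely positive, and $V_j\to1$.

On $\{V_1>0\}$, the factors of $Y_n$ tend to $1-V_1V_*\in[0,1)$, so $Y_n\to0$. By bounded convergence, this event contributes nothing in the limit. On $\{V_1=0\}$, we have $Y_n=V_2\cdots V_n$, whose mean is $c_{n+1}/c_2$. Since $\mathbf{P}[V_1=0]=b_1\mathbf{P}[U=0]/c_1$, we conclude that $\nu_r(\{\infty\})=r\,\mathbf{P}[U=0]/c_2$. $\square$

**Proof of Theorem 5.** Suppose that a chain realizes $(\alpha,\eta)$ and that A1 holds. By Proposition 2, (4) holds for some $U\in[0,1]$, and $r'\ge r$ almost surely. By (3) and the uniqueness in Proposition 4, $r'\sim\nu_r$ at every state. Scores are finite, so $\nu_r(\{\infty\})=0$, and hence $\mathbf{P}[U=0]=0$.

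Conversely, suppose that (4) holds with $U\in(0,1]$. By Proposition 4, each $\nu_r$ is a probability measure on $[r,\infty)$. Weak continuity makes $r\mapsto\nu_r$ a Markov kernel, so a chain with the stated transitions exists on $\mathbf{R}\cup\{\varnothing\}$. Any chain with these transitions satisfies the criterion of Section 2.1, and therefore realizes $(\alpha,\eta)$. Both the termination probability and the law of $r'$ depend on $x$ only through $r$, so the score is Markov. $\square$

**Proof of Corollary 6.** The first claim is Step 3 in the proof of Proposition 2. For the second, extend the baseline to all $k$ by (4). The extension is nondecreasing, so A1 holds and Theorem 5 applies. $\square$

## B Examples

We write $(u)_i=\prod_{j=0}^{i-1}(1-uq^j)$ and use the $q$-Chu–Vandermonde identity [6, Eq. (II.6)],

$$\sum_{i=0}^N\frac{(q^{-N})_i\,(u)_i}{(q)_i\,(v)_i}\,q^i=u^N\frac{(v/u)_N}{(v)_N}. \tag{10}$$

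**Proof of Proposition 7.** We take $r\in(0,\infty)$ as the state. Let

$$a(z)=z(1-z),\qquad F(z,s)=\prod_{j\ge1}\big(1+s\,a(q^jz)\big).$$

The function $F$ is entire in $z$, and it is positive for $z\in[0,1]$ and $s>0$. The model's survival function is $F(q^k,r)/F(1,r)$.

Given $r$, define $y>0$ by $r=1/[y(1+y)]$. Set $y_n=yq^n$ and $s_n=1/[y_n(1+y_n)]$, so that $s_{-1}<s_0=r<s_1<\cdots$. It suffices to find $A_n>0$, continuous in $r$, such that

$$F(qz,r)=\sum_{n\ge-1}A_nF(z,s_n),\qquad z\in[0,1]. \tag{11}$$

Indeed, let the chain terminate with probability $r/(b_1+r)$, and let a survivor move to $s_n$ with probability $A_nF(1,s_n)/F(q,r)$. Taking $z=1$ in (11) shows that these probabilities sum to one. Taking $z=q^k$ shows that the model satisfies (1).

*Step 1: Interpolation.* Since $a(-y_j)=-1/s_j$, we have

$$F(-y_m,s_n)=G_{mn}:=\prod_{j>m}(1-s_n/s_j),$$

which vanishes for $n>m$. Imposing (11) at $z=-y_m$ for all $m\ge-1$ gives the triangular system $G_{m+1,0}=\sum_{n\le m}G_{mn}A_n$. We invert it by a telescoping argument of the kind used for Gould–Hsu inversions [7]. The solution is

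$$A_n=\sum_{m=-1}^nL_{nm}G_{m+1,0},\qquad L_{nm}=\frac{s_n/s_m}{\prod_{j\ge m,\,j\ne n}(1-s_n/s_j)}.$$

To verify that $L$ inverts $G$, note first that $L_{nn}G_{nn}=1$. For $\ell<n$, put $D_m=(s_m-s_\ell)L_{nm}G_{m\ell}$ for $\ell\le m\le n$, and $D_{n+1}=0$. Then $D_{m+1}=(s_m-s_n)L_{nm}G_{m\ell}$, so that

$$(s_n-s_\ell)\sum_{m=\ell}^nL_{nm}G_{m\ell}=D_\ell-D_{n+1}=0.$$

*Step 2: Positivity.* We use the factorization

$$1-\frac{s_n}{s_j}=(1-q^{j-n})\Big(1+\frac{y_j}{1+y_n}\Big). \tag{12}$$

It shows that each $A_n$ is continuous in $r$, and that $A_{-1}=L_{-1,-1}G_{00}>0$. For $n\ge0$, set

$$N=n+1,\qquad u=-\frac{y}{q(1+y_n)},\qquad v=-\frac{qy}{1+y},\qquad\kappa=\frac{1+y_n}{1+y}\in(0,1],$$

and note that $v/u=q^2\kappa$. In the sum defining $A_n$, the ratio of term $m+1$ to term $m$ is $(s_m/s_{m+1})(1-s_n/s_m)/(1-s_0/s_{m+2})$. With $i=m+1$, (12) gives

$$A_n=\frac{L_{n,-1}G_{00}}{1+y_{-1}}\sum_{i=0}^N(1+y_{i-1})\frac{(q^{-N})_i\,(u)_i}{(q)_i\,(v)_i}\,q^i.$$

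We have $1+y_{i-1}=(1+y_n)(1-uq^i)-y_n$ and $(1-uq^i)(u)_i=(1-u)(uq)_i$. Applying (10) twice, the last sum equals

$$\frac{u^N(q^2\kappa)_{N-1}}{(v)_N}\Big[\big(q^N(1+y_n)+y_n\big)(1-q\kappa)-y_n(1-q^{N+1}\kappa)\Big].$$

The bracket simplifies to $q^N(1+y_n)-q^N\kappa(q+y)=q^N\kappa(1-q)>0$. Both $u^N$ and $L_{n,-1}$ have sign $(-1)^N$, and all other factors are positive. Hence $A_n>0$.

*Step 3: Convergence.* Fix $1<R<1/q$. The constants below may depend on $q$, $y$ and $R$. By (12), $|L_{n,-1}|=O(q^{N(N-1)/2})$. Since $|uq|\le y$, $(v)_N\ge1$ and $(q^2\kappa)_{N-1}\le1$, Step 2 yields

$$A_n=O\big(y^nq^{n(n+1)/2}\big).$$

The identity $1+s_na(z)=(1+z/y_n)\big(1-z/(1+y_n)\big)$ gives

$$\sup_{|z|\le R}|F(z,s_n)|=O\big((R/y)^nq^{-n(n-1)/2}\big).$$

The terms of the series in (11) are therefore $O((qR)^n)$, uniformly on $|z|\le R$. Both sides of (11) are analytic on $|z|<R$. They agree at the points $-y_m$ in this disc, which accumulate at zero, so they agree throughout the disc. $\square$
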